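\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
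\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\z}{\bm z}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bh}{\bm h}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bom}{\bm\omega}
\newcommand{\bze}{\bm\zeta}
\newcommand{\bz}{\mathbf 0}

\title{\bf Game and Optimization Stationarity at Once: Tight Joint Complexity for Nonconvex-Concave Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For smooth nonconvex-concave minimax problems, finding an $\eps$-game-stationary (GS) point takes $\Theta(\eps^{-5/2})$ gradient evaluations, and finding an $\eta$-optimization-stationary (OS) point takes $\Theta(\eta^{-3})$. These guarantees come from differently tuned runs and concern unrelated points. We prove that finding an $\eps$-GS point and an $\eta$-OS point within distance $\rho$ of each other has complexity
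\[
\Theta\Bigl(\eps^{-5/2}+\eta^{-3}+\eps^{-2}\big/\sqrt{\eta(\eta+\rho)}\Bigr).
\]
The upper bound is attained by a deterministic single-loop method that switches between two levels of dual perturbation. The lower bound holds for all randomized first-order methods. In particular, one run with $T$ gradient evaluations attains both optimal accuracies, $T^{-2/5}$ for GS and $T^{-1/3}$ for OS, at points only $\cO(T^{-1/15})$ apart. This distance is optimal, so no method attains both accuracies at a single point.
\end{abstract}

\section{Introduction}
We study the smooth nonconvex-concave (NC-C) problem
\begin{equation}\label{eq:prob}
\min_{\x\in\cX}\max_{\y\in\cY}f(\x,\y),
\end{equation}
where $f$ is $\ell$-smooth and concave in $\y$, the set $\cX$ is closed and convex, and $\cY$ is compact and convex with diameter at most $D$. Problems of this form arise in robust learning and in the computation of first-order Nash equilibria. The two applications lead to two solution concepts. Optimization stationarity (OS) refers to the value function $\Phi=\max_{\y\in\cY}f(\cdot,\y)+\iota_{\cX}$. Game stationarity (GS) asks both players to nearly satisfy their first-order conditions.

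\citet{LNPZ} showed that single-loop methods behave differently under the two concepts. Their \emph{Perturbed Smoothed GDA} combines the smoothing of \citet{ZXSL} with a dual perturbation $-\frac\mu2\|\y\|^2$. By their Theorem~3.3, it finds an $\eps$-GS point in $\cO(\eps^{-3})$ iterations if $\mu\asymp\eps$, and an $\eta$-OS point in $\cO(\eta^{-4})$ iterations if $\mu\asymp\eta^2$. Multi-loop methods reach the exponents $5/2$ and $3$ up to logarithms \citep{LJJ,OLR,LNPZ}. The logarithms were later removed by \emph{Tracked-FOAM} \citep{PZL} and by the single-loop method \emph{MC-EGM} \citep{ZXS}. Both exponents are optimal. This was proved for deterministic methods by \citet{PZL}, and for zero-respecting methods by \citet{ZXS} and, in the OS case, by \citet{WGY}.

These optimal bounds treat one criterion at a time, which limits the meaning of the faster GS rate. An $\eps$-GS point is in general only $\cO(\sqrt\eps)$-OS. It can be an artifact of the perturbation, lying at distance $\Omega(\eps^{-1/2})$ from every point with substantially better OS accuracy (Example~\ref{ex:far}). A second run tuned for OS finds such a point, but says nothing about the first one.

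\medskip\noindent\textbf{Our contributions.}
We answer two questions.
\begin{enumerate}[(Q1)]
\item \textbf{Can a single output attain the optimal rates for both GS and OS?}
\item \textbf{How close to an OS point can a GS point be guaranteed to lie, and at what cost?}
\end{enumerate}
Let $\Delta$ bound the initial gap in $\Phi$. We show that finding an $\eps$-GS point and an $\eta$-OS point at distance at most $\rho$ has oracle complexity of exact order
\begin{equation}\label{eq:main}
\mathsf T(\eps,\eta,\rho):=
\frac{\ell^{3/2}D^{1/2}\Delta}{\eps^{5/2}}
+\frac{\ell^2D\Delta}{\eta^3}
+\frac{\ell^2D\Delta}{\eps^2\sqrt{\eta(\eta+\ell\rho)}} .
\end{equation}
The first two terms are the known costs of the separate tasks and cannot be improved. Our contribution is the third term, in both the upper and the lower bound.

Taking $\rho=0$ answers (Q1) in the negative. A method with GS accuracy $\cO(T^{-2/5})$ after $T$ queries has OS accuracy $\Omega(T^{-1/5})$ at the same point in the worst case, whereas the optimal OS accuracy is $T^{-1/3}$. The conflict between the two tunings in \citet[Theorem~3.3]{LNPZ} is therefore a property of the problem class.

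For (Q2) we propose \emph{Switched Perturbed Smoothed GDA}. It searches for a GS point under a large perturbation and tests each candidate under a small one. At the optimal GS cost $\cO(\eps^{-5/2})$, it returns an $\eps$-GS point that lies within $\cO(D\eps/\eta)$ of an $\eta$-OS point, simultaneously for every $\eta\ge(\ell D)^{1/6}\eps^{5/6}$. Earlier guarantees at this cost reach only $\eta\asymp\sqrt{\ell D\eps}$. Both the distance and the threshold $\eps^{5/6}$ are optimal.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{lcccc}
\toprule
Method & Single loop & $\eps$-GS & $\eta$-OS & Both, within distance $\rho$\\
\midrule
Perturbed Smoothed GDA & yes & $\eps^{-3}$ & $\eta^{-4}$ & --\\
\citet{OLR} (up to logarithms) & no & $\eps^{-5/2}$ & $\eta^{-3}$ & $\eps^{-5/2}+\eps^{-2}\eta^{-1}$\\
Tracked-FOAM & no & $\eps^{-5/2}$ & $\eta^{-3}$ & --\\
MC-EGM & yes & $\eps^{-5/2}$ & $\eta^{-3}$ & --\\
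Lower bounds of \citet{PZL} & & $\eps^{-5/2}$ & $\eta^{-3}$ & $\eps^{-5/2}+\eta^{-3}$\\
\midrule
\textbf{This work} (upper and lower) & yes & $\eps^{-5/2}$ & $\eta^{-3}$ & $\eps^{-5/2}+\eta^{-3}+\frac{\eps^{-2}}{\sqrt{\eta(\eta+\rho)}}$\\
\bottomrule
\end{tabular}
\caption{Orders of oracle complexity for fixed $\ell,D,\Delta$ and $\eps\le\eta$. A dash means that no joint guarantee is quoted. The joint entry in the second row is explained in Remark~\ref{rem:prior}.}
\end{table}

\noindent\textbf{Notation.}
Norms are Euclidean. For a closed convex set $\mathcal S$, we write $\iota_{\mathcal S}$, $\proj_{\mathcal S}$ and $N_{\mathcal S}$ for its indicator, projection and normal cone. We set $[N]=\{1,\dots,N\}$. In formal statements and proofs, $\cO$, $\Omega$ and $\Theta$ hide only absolute constants.

\medskip\noindent\textbf{Structure of the paper.}
Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:main} states the method and the theorems. The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:close} concludes. Three short computations appear in Appendix~\ref{app}.

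\section{Preliminaries}\label{sec:pre}
We work under the assumptions of \citet{LNPZ}.

\begin{assumption}[Smoothness]\label{ass:1}
The function $f$ is continuously differentiable. Between any two points $(\x,\y),(\x',\y')\in\cX\times\cY$, each of $\nabla_{\x}f$ and $\nabla_{\y}f$ changes by at most $\ell(\|\x-\x'\|+\|\y-\y'\|)$ in norm.
\end{assumption}

\begin{assumption}[Concavity and initial gap]\label{ass:2}
Each $f(\x,\cdot)$ is concave. The set $\cY$ contains $\bz$ and has diameter at most $D$. The initial point satisfies $\Phi(\x^0)-\inf\Phi\le\Delta$.
\end{assumption}

The function $\Phi$ is $\ell$-weakly convex, so $\Phi+\ell\|\cdot-\bu\|^2$ has a unique minimizer $\prox_{\Phi/2\ell}(\bu)$. Put
\[
\cR_{\x}(\x,\y)=\dist(\bz,\nabla_{\x}f(\x,\y)+N_{\cX}(\x)),\qquad
\cR_{\y}(\x,\y)=\dist(\bz,-\nabla_{\y}f(\x,\y)+N_{\cY}(\y)).
\]

\begin{definition}[Stationarity]
Let $\x,\bu\in\cX$ and $\y\in\cY$.
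\begin{enumerate}[(i)]
\item The point $\bu$ is \emph{$\eta$-OS} if $2\ell\|\prox_{\Phi/2\ell}(\bu)-\bu\|\le\eta$.
\item The pair $(\x,\y)$ is \emph{$\eps$-GS} if $\cR_{\x}(\x,\y)\le\eps$ and $\cR_{\y}(\x,\y)\le\eps$.
\item The triple $(\x,\y,\bu)$ is \emph{$(\eps,\eta,\rho)$-stationary} if $(\x,\y)$ is $\eps$-GS, $\bu$ is $\eta$-OS, and $\|\x-\bu\|\le\rho$.
\end{enumerate}
\end{definition}
The optimality condition for the proximal point shows that
\begin{equation}\label{eq:near}
\bu\text{ is $\eta$-OS}\quad\Longrightarrow\quad
\|\bar\bu-\bu\|\le\frac{\eta}{2\ell}\ \text{ and }\ \dist(\bz,\partial\Phi(\bar\bu))\le\eta,\quad\text{where }\bar\bu=\prox_{\Phi/2\ell}(\bu).
\end{equation}

A \emph{first-order method} knows $\cX,\cY,\x^0,\ell,D,\Delta$. It adaptively queries points of $\cX\times\cY$ and receives $f$ and $\nabla f$ there. It may be randomized and may output points it has not queried. It \emph{solves} a task if it succeeds with probability at least $2/3$ on every instance, of any dimensions, that satisfies Assumptions~\ref{ass:1} and~\ref{ass:2}.

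\subsection{Smoothing and Dual Perturbation}
For $\mu\in(0,\ell]$ we use the surrogate of \citet{LNPZ} with smoothing weight $5\ell$:
\[
F_\mu(\x,\y,\z)=f(\x,\y)+\frac{5\ell}2\|\x-\z\|^2-\frac\mu2\|\y\|^2 .
\]
It is $4\ell$-strongly convex in $\x$ and $\mu$-strongly concave in $\y$. Let $(\x^\star(\z),\y^\star(\z))$ be its saddle point on $\cX\times\cY$ and let $p_\mu(\z)$ be the saddle value. With $\Phi_\mu=\max_{\y\in\cY}\{f(\cdot,\y)-\frac\mu2\|\y\|^2\}+\iota_{\cX}$, we have
\begin{equation}\label{eq:bias}
p_\mu(\z)=\min_{\x}\Bigl\{\Phi_\mu(\x)+\frac{5\ell}2\|\x-\z\|^2\Bigr\},\qquad
\Phi-\frac{\mu D^2}2\le\Phi_\mu\le\Phi .
\end{equation}

\subsection{From Game to Optimization Stationarity}
The following conversion is a form of \citet[Lemma~4.3]{LNPZ}. A proof is included in Appendix~\ref{app}.

\begin{lemma}\label{lem:convert}
If $\eps\le\ell D$ and $(\x,\y)$ is $\eps$-GS, then $\x$ is $4\sqrt{\ell D\eps}$-OS.
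\end{lemma}

Below this accuracy, even an exact local solution of the perturbed problem need not be near an OS point.

\begin{example}\label{ex:far}
Let $\mu\le\ell$, $k=\sqrt{\ell/\mu}/D$ and $a=D\sqrt{\ell\mu}/32$. On $[0,\Delta/a]\times[-D/2,D/2]$, set
\[
f(x,y)=-ax-\frac\mu2\Bigl(y-\frac D2\sin kx\Bigr)^2 .
\]
All second derivatives of $f$ are at most $\ell$ in absolute value, and $\Phi(x)=-ax$. For $\eta<a$, every $\eta$-OS point therefore lies within $\eta/(2\ell)$ of the right endpoint $\Delta/a$. On the other hand, $\Phi_\mu'(x)=-a(1+2\sin 2kx)$, so for small $\mu$ the function $\Phi_\mu$ has a strict local minimizer in $[0,\pi/k]$. For $\mu=\eps/D$ this minimizer gives an $\eps$-GS pair. Its distance to the $\eta$-OS points is of order $\Delta/\sqrt{\ell D\eps}$ as $\eps\to0$.
\end{example}

\section{Main Results}\label{sec:main}
\subsection{Switched Perturbed Smoothed GDA}
For the current perturbation $\mu$, the step sizes are always
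\[
\theta=\sqrt{\mu/(4\ell)}\le\tfrac12,\qquad \beta=\theta/24 .
\]
The basic update $(\x^+,\y^+,\bv^+)=\mathsf A_\mu(\x,\y,\bv,\z)$ consists of one descent step and one ascent step with momentum:
\begin{equation}\label{eq:step}
\begin{aligned}
\bw&=(1-\theta)\y+\theta\bv, &
\x^+&=\proj_{\cX}\bigl(\z-\tfrac1{5\ell}\nabla_{\x}f(\x,\bw)\bigr),\\
\bv^+&=\proj_{\cY}\bigl((1-\theta)\bv+\tfrac\theta\mu\nabla_{\y}f(\x^+,\bw)\bigr),\quad &
\y^+&=(1-\theta)\y+\theta\bv^+ .
\end{aligned}
\end{equation}
Outputs are produced by a step without momentum, $(\hat\x,\hat\y)=\mathsf P_\mu(\x,\y,\z)$, where
\[
\hat\x=\proj_{\cX}\bigl(\z-\tfrac1{5\ell}\nabla_{\x}f(\x,\y)\bigr),\qquad
\hat\y=\proj_{\cY}\bigl(\y+\tfrac1{2\ell}(\nabla_{\y}f(\hat\x,\y)-\mu\y)\bigr).
\]
Algorithm~\ref{alg} runs the same update in two modes. In \emph{search} mode it uses the perturbation $W/D^2$, where $W$ is a bias budget, and looks for a GS candidate. In \emph{test} mode it continues with a smaller perturbation. The test passes if an OS point appears before the accumulated descent $B$ exceeds $5W$. Otherwise the candidate is discarded, and the descent already made pays for switching back. The scalar $e$ is a computable bound on the error in tracking the saddle point of $F_\mu$.

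\begin{algorithm}[ht]
\caption{Switched Perturbed Smoothed GDA}\label{alg}
\DontPrintSemicolon
\KwData{$\x^0$, accuracies $\eps\le\eta$, budget $W$; put $\mu_g=W/D^2$ and $\mu_o=\eta^2/(8\ell D^2)$}
mode $\gets$ search;\quad $\mu\gets\mu_g$;\quad $\z\gets\x^0$;\quad $(\x,\y)\gets\mathsf P_\mu(\x^0,\bz,\z)$;\quad $\bv\gets\y$;\quad $e\gets\Delta$\;
apply $(\x,\y,\bv)\gets\mathsf A_\mu(\x,\y,\bv,\z)$ a total of $\lceil\theta^{-1}\log(1+3\ell D^2/\Delta)\rceil$ times\;
\For{$t=1,2,\dots$}{
$(\x,\y,\bv)\gets\mathsf A_\mu(\x,\y,\bv,\z)$\;
$R\gets(\ell^2\|\x-\z\|^2+\ell e)^{1/2}$\;
$e\gets(1-\theta/2)e+\beta\ell\|\x-\z\|^2$;\quad $\z\gets\z+\beta(\x-\z)$\;
\uIf{\textup{mode $=$ search and} $R\le\eps/70$}{
$(\hat\x,\hat\y)\gets\mathsf P_\mu(\x,\y,\z)$\;
\lIf{$\mu_g\le\mu_o$}{\Return $(\hat\x,\hat\y,\hat\x)$}
mode $\gets$ test;\quad $\mu\gets\mu_o$;\quad $e\gets e+W$;\quad $B\gets0$\;
}
\ElseIf{\textup{mode $=$ test}}{
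\lIf{$R\le\eta/70$}{\Return $(\hat\x,\hat\y,\bu)$, where $\bu$ is the primal part of $\mathsf P_\mu(\x,\y,\z)$}
$B\gets B+\beta R^2/\ell$\;
\lIf{$B>5W$}{mode $\gets$ search;\quad $\mu\gets\mu_g$;\quad $e\gets e+W$}
}
}
\end{algorithm}

\subsection{Convergence Results and Their Tightness}
\begin{condition}\label{con}
The parameters satisfy $0<\eps\le\eta\le\ell D$, $\ \eps D\le\Delta$, and $0<W\le\eps D/2$.
\end{condition}

\begin{theorem}[Complexity of Switched Perturbed Smoothed GDA]\label{thm:upper}
Under Condition~\ref{con}, Algorithm~\ref{alg} stops after
\[
\cO\Bigl(\frac{\ell^{3/2}D\Delta}{\eps^2\sqrt W}+\frac{\ell^2D\Delta}{\eta^3}\Bigr)
\]
gradient evaluations. Its output $(\hat\x,\hat\y,\bu)$ has the following properties.
\begin{enumerate}[(i)]
\item (Game stationarity) The pair $(\hat\x,\hat\y)$ is $\eps$-GS.
\item (Optimization stationarity) The point $\bu$ is $\eta$-OS and $\|\hat\x-\bu\|\le351W/\eta$. If $8\ell W\le\eta^2$, then $\bu=\hat\x$.
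\item (All coarser accuracies) For every $\eta'\ge\eta$, some $\eta'$-OS point lies within $351W/\eta'$ of $\hat\x$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c\in(0,1)$ with the following property. Suppose that
\begin{equation}\label{eq:regime}
0<\eps\le c\min\{\ell D,\Delta/D\},\qquad 0<\eta\le c\min\{\ell D,\sqrt{\ell\Delta}\},\qquad \rho\ge0 .
\end{equation}
Then every first-order method that solves the task of finding an $(\eps,\eta,\rho)$-stationary triple needs $\Omega(\mathsf T(\eps,\eta,\rho))$ queries in the worst case. If $\rho\le c\sqrt{\Delta/\ell}$, this remains true when the method outputs only $(\x,\y)$ and the point $\bu$ is merely required to exist.
\end{theorem}

The ranges of $\eps$ and $\eta$ in \eqref{eq:regime} are those in which \citet{PZL} obtain the rates $\eps^{-5/2}$ and $\eta^{-3}$.

\begin{corollary}[Joint complexity]\label{cor:main}
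Under \eqref{eq:regime}, the deterministic and the randomized oracle complexity of finding an $(\eps,\eta,\rho)$-stationary triple are both $\Theta(\mathsf T(\eps,\eta,\rho))$.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. If $\eps\le\eta$, apply Theorem~\ref{thm:upper} with
\[
W=\min\bigl\{\eps D/2,\ \max\{\eta^2/(8\ell),\ \eta\rho/351\}\bigr\}.
\]
Then either $\bu=\hat\x$ or $351W/\eta\le\rho$, and the cost is $\cO(\mathsf T(\eps,\eta,\rho))$. If $\eta<\eps$, solve the harder task $(\eta,\eta,0)$, whose cost is $\cO(\ell^2D\Delta/\eta^3)$.
\end{proof}

\begin{remark}\label{rem:prior}
(i) Take $W=\eps D/2$ and $\eta=(\ell D)^{1/6}\eps^{5/6}$. The cost in Theorem~\ref{thm:upper} is then $\cO(\ell^{3/2}D^{1/2}\Delta\eps^{-5/2})$, which is the cost of GS alone. Conclusions (ii) and (iii) thus come at no extra order of cost.

(ii) For fixed $\ell,D,\Delta$, a budget of $T$ queries suffices exactly when, up to constants,
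\[
\eps\gtrsim T^{-2/5},\qquad \eta\gtrsim T^{-1/3},\qquad \eps^4\eta(\eta+\rho)\gtrsim T^{-2}.
\]
When the first two are tight, the best distance is $\rho\asymp T^{-1/15}$. Obtaining the same two accuracies at one point costs $\Theta(T^{17/15})$.

(iii) The upper bound at $\rho=0$ is essentially known. For a closely related residual, \citet{OLR} reach primal and dual tolerances $(\eps_x,\eps_y)$ at cost $\widetilde\cO(\eps_x^{-2}\eps_y^{-1/2})$, and one may take $\eps_x=\eps$ and $\eps_y\asymp\min\{\eps,\eta^2\}$. For the parameters in (i), this costs $\widetilde\cO(\eps^{-17/6})$, compared with $\cO(\eps^{-5/2})$ here. To our knowledge, the gain from $\rho>0$ is new, and so is the necessity of the third term in \eqref{eq:main}, including at $\rho=0$.
\end{remark}

\section{A Unified Convergence Analysis}\label{sec:upper}
One Lyapunov function covers both modes. As in \citet{LNPZ}, \citet{PZL} and \citet{ZXS}, it adds a tracking error to the envelope $p_\mu$. The dual update in \eqref{eq:step} is an accelerated scheme in the style of \citet{AT}, and pairing dual acceleration with approximate primal responses goes back to \citet{TJNO}. Turning a bound on descent into a bound on distance is the idea behind the variational principle of \citet{Eke}. The new element is the switching rule, which enforces such a bound on descent.

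Define
\begin{align*}
q_\mu(\x,\y,\z)&=\min_{\x'\in\cX}\bigl\{F_\mu(\x',\y,\z)-\ell\|\x'-\x\|^2\bigr\},\\
\cE_\mu(\x,\y,\bv,\z)&=p_\mu(\z)-q_\mu(\x,\y,\z)+\frac\mu2\|\bv-\y^\star(\z)\|^2,\qquad\quad \Psi=p_\mu(\z)+e .
\end{align*}
We omit $\mu$ and $\z$ when they are fixed. The objective defining $q$ is $2\ell$-strongly convex; let $\tilde\x$ be its minimizer. Evaluating that objective at $\x^\star$ and using $F(\x^\star,\y)\le p$ gives
\begin{equation}\label{eq:eb}
p-q(\x,\y)\ \ge\ \ell\|\x^\star-\x\|^2+\ell\|\x^\star-\tilde\x\|^2 .
\end{equation}

\subsection{Descent under a Fixed Perturbation}
\begin{lemma}[Primal step]\label{lem:primal}
Let $\x\in\cX$, $\bw,\y'\in\cY$ and $\x^+=\proj_{\cX}(\z-\frac1{5\ell}\nabla_{\x}f(\x,\bw))$. Then
\[
q(\x^+,\y')\ge F(\x^+,\y')-\frac\ell2\bigl(\|\x^+-\x\|^2+\|\y'-\bw\|^2\bigr).
\]
\end{lemma}
\begin{proof}
Put $s=\|\x^+-\x\|$ and $b=\|\y'-\bw\|$. For $\x'\in\cX$, the projection satisfies $\langle\nabla_{\x}f(\x,\bw)+5\ell(\x^+-\z),\x'-\x^+\rangle\ge0$. The first argument of this inner product is within $\ell(s+b)$ of $\nabla_{\x}F(\x^+,\y')$. With $a=\|\x'-\x^+\|$, strong convexity gives
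\[
F(\x',\y')-\ell a^2\ge F(\x^+,\y')-\ell(s+b)a+\ell a^2\ge F(\x^+,\y')-\frac\ell4(s+b)^2 .
\]
Now use $(s+b)^2\le2(s^2+b^2)$.
\end{proof}

\begin{lemma}[Contraction]\label{lem:contract}
The update \eqref{eq:step} satisfies $\cE(\x^+,\y^+,\bv^+,\z)\le(1-\theta)\,\cE(\x,\y,\bv,\z)$.
\end{lemma}
\begin{proof}
Put $s=\|\x^+-\x\|$ and $b=\|\y^+-\bw\|=\theta\|\bv^+-\bv\|$. Let $l$ be the function obtained from $F(\x^+,\cdot)$ by replacing $f(\x^+,\cdot)$ with its linearization at $\bw$. Then $l$ is $\mu$-strongly concave, and on $\cY$,
\[
F(\x^+,\cdot)\le l\le F(\x^+,\cdot)+\tfrac\ell2\|\cdot-\bw\|^2 .
\]
The point $\bv^+$ maximizes the $\mu$-strongly concave function $\theta l-\frac{(1-\theta)\mu}2\|\cdot-\bv\|^2$ over $\cY$. Also $\frac{(1-\theta)\mu}2\|\bv^+-\bv\|^2=2(1-\theta)\ell b^2\ge\ell b^2$. Comparing $\bv^+$ with $\y^\star$ yields
\[
\theta l(\bv^+)\ge\theta l(\y^\star)+\ell b^2+V,\qquad
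V:=\frac\mu2\|\bv^+-\y^\star\|^2-\frac{(1-\theta)\mu}2\|\bv-\y^\star\|^2 .
\]
Moreover $l(\y^\star)\ge F(\x^+,\y^\star)\ge p$ and $l(\y)\ge F(\x^+,\y)\ge q(\x,\y)+\ell s^2$. Therefore
\[
F(\x^+,\y^+)\ge(1-\theta)l(\y)+\theta l(\bv^+)-\frac\ell2b^2
\ge(1-\theta)q(\x,\y)+\theta p+\frac\ell2(s^2+b^2)+V .
\]
Lemma~\ref{lem:primal} now gives $q(\x^+,\y^+)\ge(1-\theta)q(\x,\y)+\theta p+V$, which is the claim.
\end{proof}

\begin{lemma}[Moving the center]\label{lem:move}
For every $\bh$,
\begin{gather}
p(\z+\bh)\le p(\z)+5\ell\langle\z-\x^\star(\z),\bh\rangle+\tfrac{5\ell}2\|\bh\|^2,\label{eq:pmove}\\
\sqrt{\cE(\x,\y,\bv,\z+\bh)}\le\sqrt{\cE(\x,\y,\bv,\z)}+3\sqrt\ell\,\|\bh\| .\label{eq:Emove}
\end{gather}
\end{lemma}
\begin{proof}
Replacing $\z$ by $\z+\bh$ adds $5\ell\langle\z-\x',\bh\rangle+\frac{5\ell}2\|\bh\|^2$ to $F(\x',\cdot,\z)$. Taking $\x'=\x^\star(\z)$ proves \eqref{eq:pmove}. The objective defining $q$ exceeds its minimum by at least $\ell\|\x'-\tilde\x\|^2$, so
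\[
q(\x,\y,\z+\bh)\ge q(\x,\y,\z)+5\ell\langle\z-\tilde\x,\bh\rangle+\tfrac{5\ell}2\|\bh\|^2-\tfrac{25\ell}4\|\bh\|^2 .
\]
Hence $p-q$ increases by at most $5\ell\|\x^\star-\tilde\x\|\|\bh\|+\frac{25\ell}4\|\bh\|^2$. By \eqref{eq:eb}, $\sqrt{p-q}$ increases by at most $\frac52\sqrt\ell\|\bh\|$.

Let $a$ and $b$ be the distances moved by $\x^\star$ and $\y^\star$. Strong monotonicity of $(\nabla_{\x}F,-\nabla_{\y}F)$ gives $4\ell a^2+\mu b^2\le5\ell a\|\bh\|$, so $\mu b^2\le\frac{25}{16}\ell\|\bh\|^2$. Thus $\sqrt{\mu/2}\,\|\bv-\y^\star\|$ increases by at most $\sqrt\ell\|\bh\|$. The triangle inequality in $\R^2$ proves \eqref{eq:Emove}.
\end{proof}

\begin{lemma}[Basic descent estimate]\label{lem:descent}
Suppose that $\cE\le e$ before line~4 of Algorithm~\ref{alg}, and mark the values after line~6 by $+$. Then $\cE^+\le e^+$, and
\[
\Psi^+\le\Psi-\frac{\beta R^2}\ell,\qquad
\|\z^+-\z\|\le\frac{\beta R}\ell,\qquad
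\ell^2\|\x^+-\z^+\|^2+\ell e^+\le R^2 .
\]
\end{lemma}
\begin{proof}
Let $d=\|\x^+-\z\|$, so that $R^2=\ell^2d^2+\ell e$ and $\|\z^+-\z\|=\beta d\le\beta R/\ell$. Lemmas~\ref{lem:contract} and~\ref{lem:move} and Young's inequality give
\[
\cE^+\le\bigl(1+\tfrac\theta2\bigr)(1-\theta)e+9\bigl(1+\tfrac2\theta\bigr)\beta^2\ell d^2\le\bigl(1-\tfrac\theta2\bigr)e+\beta\ell d^2=e^+,
\]
because $9(1+2/\theta)\beta=9(\theta+2)/24\le1$.

By \eqref{eq:eb} and Lemma~\ref{lem:contract}, $\ell\|\x^+-\x^\star(\z)\|^2\le e$. Hence
\[
\ell\langle\z-\x^\star(\z),\x^+-\z\rangle=-\ell d^2+\ell\langle\x^+-\x^\star(\z),\x^+-\z\rangle\le\tfrac12(e-\ell d^2).
\]
Since $\beta\le1/5$, inequality \eqref{eq:pmove} gives $p(\z^+)-p(\z)\le-2\beta\ell d^2+\frac52\beta e$. Adding $e^+-e=\beta\ell d^2-12\beta e$ proves the bound on $\Psi^+$. The last claim follows from $\|\x^+-\z^+\|=(1-\beta)d$ and $(1-\beta)^2+\beta\le1$.
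\end{proof}

The next lemma shows that a small $R$ certifies both kinds of stationarity, up to the bias of the perturbation.

\begin{lemma}[Certificate]\label{lem:cert}
Suppose that $\ell^2\|\x-\z\|^2+\ell\,\cE_\mu(\x,\y,\bv,\z)\le R^2$, and let $(\hat\x,\hat\y)=\mathsf P_\mu(\x,\y,\z)$. Then $\|\hat\x-\z\|\le\frac52R/\ell$, the pair $(\hat\x,\hat\y)$ is $(15R+\mu D)$-GS, and $\hat\x$ is $(35R+D\sqrt{2\ell\mu})$-OS.
\end{lemma}
\begin{proof}
Put $a=R/\ell$, $s=\|\hat\x-\x\|$ and $b=\|\hat\y-\y\|$. We have $\|\x-\z\|\le a$, and $\|\x-\x^\star\|\le a$ by \eqref{eq:eb}. Since $F(\hat\x,\cdot)$ is $2\ell$-smooth,
\[
F(\hat\x,\hat\y)\ge F(\hat\x,\y)+\ell b^2\ge q(\x,\y)+\ell(s^2+b^2).
\]
By Lemma~\ref{lem:primal}, $p\ge q(\hat\x,\hat\y)\ge q(\x,\y)+\frac\ell2(s^2+b^2)$. Thus $s^2+b^2\le2a^2$. In particular, $\|\hat\x-\z\|$ and $\|\hat\x-\x^\star\|$ are at most $\frac52a$. The normal vectors produced by the two projections give
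\[
\cR_{\x}(\hat\x,\hat\y)\le5\ell\|\hat\x-\z\|+\ell(s+b)\le15R,\qquad
\cR_{\y}(\hat\x,\hat\y)\le3\ell b+\mu D\le5R+\mu D .
\]
Let $\bu_\mu$ and $\bu_0$ minimize the $\ell$-strongly convex functions $\Phi_\mu+\ell\|\cdot-\hat\x\|^2$ and $\Phi+\ell\|\cdot-\hat\x\|^2$. At $\x^\star$, the first function has the subgradient $5\ell(\z-\x^\star)+2\ell(\x^\star-\hat\x)$, of norm at most $15\ell a$. Hence $\|\bu_\mu-\x^\star\|\le15a$ and $\|\bu_\mu-\hat\x\|\le\frac{35}2a$. Adding the quadratic growth inequalities of the two functions and using \eqref{eq:bias} gives $\ell\|\bu_\mu-\bu_0\|^2\le\mu D^2/2$. Therefore $2\ell\|\bu_0-\hat\x\|\le35R+D\sqrt{2\ell\mu}$.
\end{proof}

\subsection{Switching the Perturbation}
The initialization is covered by the following lemma, proved in Appendix~\ref{app}.

\begin{lemma}[Initial error]\label{lem:init}
After line~2 of Algorithm~\ref{alg}, we have $\cE\le\Delta$.
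\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Tests occur only when $\mu_o<\mu_g$. So every perturbation in use satisfies $\mu\le\mu_g\le\ell$ and $\mu D^2\le W\le\Delta/2$.

\emph{Cost of a switch.} A switch changes $F_\mu$ by a function of constant sign and magnitude at most $W/2$. Hence $p$ and $q$ move in the same direction, each by at most $W/2$. The last term of $\cE$ always lies in $[0,W/2]$. Thus $\cE$ increases by at most $W$, and by Lemmas~\ref{lem:descent} and~\ref{lem:init} the invariant $\cE\le e$ holds throughout. Since $p_\mu$ is nonincreasing in $\mu$, the value $\Psi$ increases by at most $\frac32W$ when a test begins and by at most $W$ when it fails.

\emph{Number of iterations.} Consider any finite initial part of the run. Let $A$ be the sum of $\beta R^2/\ell$ over its iterations, and let $k$ be the number of failed tests. Each failed test contributes more than $5W$, so $5kW\le A$. Initially $\Psi\le\Phi(\x^0)+\Delta$, and always $\Psi\ge\inf\Phi-W/2$. By Lemma~\ref{lem:descent},
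\[
A\le2\Delta+\tfrac12W+\tfrac32W+\tfrac52kW\le3\Delta+\tfrac12A,\qquad\text{so}\qquad A\le6\Delta .
\]
In search mode, $1/\beta=\cO(D\sqrt{\ell/W})$. Hence there are $\cO(\ell^{3/2}D\Delta/(\eps^2\sqrt W))$ search iterations with $R>\eps/70$. In test mode, $1/\beta=\cO(\ell D/\eta)$. Hence there are $\cO(\ell^2D\Delta/\eta^3)$ test iterations with $R>\eta/70$.

There are at most $k+2$ other iterations. If tests occur, then $W>\eta^2/(8\ell)$, so $k=\cO(\ell\Delta/\eta^2)$. This is within the claimed bound because $\eta\le\ell D$. Line~2 is also within the bound, because $\log(1+3\ell D^2/\Delta)\le3\ell D^2/\Delta\le3\ell\Delta/\eps^2$. Each iteration uses at most four gradient evaluations.

\emph{Quality of the output.} Lemmas~\ref{lem:descent} and~\ref{lem:cert} apply to the final candidate with $R\le\eps/70$ and $\mu_gD\le\eps/2$. This proves (i).

Fix $\eta'\ge\eta$. If $8\ell W\le\eta'^2$, the same lemmas show that $\hat\x$ itself is $\eta'$-OS. For $\eta'=\eta$, this is exactly the case $\mu_g\le\mu_o$, in which the algorithm returns $\bu=\hat\x$.

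Now suppose that $\eta'^2<8\ell W$, so the run ends with a successful test. Take the first iteration of that test with $R\le\eta'/70$, and let $\bu'$ be the primal part of $\mathsf P_{\mu_o}(\x,\y,\z)$ after it. By Lemma~\ref{lem:cert}, $\bu'$ is $\eta'$-OS, and $\bu'=\bu$ when $\eta'=\eta$. The earlier iterations of the test have $R>\eta'/70$ and $\sum\beta R^2/\ell\le5W$. They therefore move $\z$ by at most
\[
\sum\frac{\beta R}\ell\le\frac{70}{\eta'}\sum\frac{\beta R^2}\ell\le\frac{350W}{\eta'} .
\]
The chosen iteration and the two applications of $\mathsf P$ add at most $(1+\frac52+\frac52)\eta'/(70\ell)\le W/\eta'$. Hence $\|\hat\x-\bu'\|\le351W/\eta'$, which proves (ii) and (iii).
\end{proof}

\section{Tight Analysis}\label{sec:lower}
The hard instance has three parts. A nonconvex \emph{chain} with $N$ links forces $N$ stages of descent. A \emph{gate} hides each link until $m$ dual coordinates have been discovered. A closed gate would create easy GS points, so an \emph{amplifier} pushes an auxiliary primal variable whenever a gate acts. This push can be balanced only where $\Phi$ is steep and all OS points are far away.

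The chain is a variant of that of \citet{CDHS}, and inserting dual chains between its links follows \citet{LTZJ}. The smooth indicator of the last active coordinate is modeled on \citet{ACDFSW}, and the smoothed maxima on \citet{GN}. The instances of \citet{WGY} and \citet{PZL} also use constrained auxiliary primal variables. The separation between GS points and OS points in Lemma~\ref{lem:sep} is the new feature.

\subsection{The Hard Instance}
Fix integers $N,m\ge1$. Let $\sigma$ be a fixed $C^\infty$ function with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$, and $\sigma'>0$ on $(0,1)$. Put
\[
H(t)=\int_{-\infty}^t\sigma,\qquad \psi(t)=\sigma(t-3),\qquad \phi(t)=\sigma\Bigl(\frac{t+5}{10}\Bigr),\qquad \chi(t)=\sigma\Bigl(\frac{t+3}{25}\Bigr).
\]
The function $H$ is convex and nondecreasing. It vanishes on $(-\infty,0]$ and has slope $1$ on $[1,\infty)$.

For $\bxi\in\R^{N+1}$, with the convention $\xi_0=4$, define the links and the chain by
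\[
L_j(\bxi)=\psi(-\xi_j)\phi(-\xi_{j+1})-\psi(\xi_j)\phi(\xi_{j+1}),\qquad h(\bxi)=\sum_{j=0}^NL_j(\bxi).
\]
For $j\in[N]$ and $\bom\in\R^N$, define
\[
\pi_j(\bxi)=\sigma(|\xi_j|-2)\,\sigma\Bigl(1-\sum_{i>j}\sigma(2|\xi_i|-2)^2\Bigr),\qquad
a_j(\bxi,\bom)=\pi_j(\bxi)\bigl(L_j(\bxi)+11+\chi(\omega_j)\bigr).
\]
Since $|L_j|\le1$, we have $10\pi_j\le a_j\le13\pi_j$. If $\pi_j\ne0$, then $|\xi_j|>2$ and $|\xi_i|<3/2$ for all $i>j$. Hence \emph{the closed supports of the $\pi_j$ are disjoint}. The inner sum in $\pi_j$ has a bounded diagonal Hessian, and its squared gradient norm is at most a constant times its value. That value is at most $1$ on the support of $\pi_j$. Thus the gradients and Hessians of all the $a_j$ are bounded in norm by an absolute constant $C_1$.

For $t\in\R$ and $\bze\in\R^m$, define the gate $\gamma$ and the amplifier $Q$ by
\begin{align*}
g(\bze)&=\min_{i\in[m]}\Bigl\{\frac{\zeta_i}{\sqrt m}+1+\frac{4i}m\Bigr\},\qquad
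G(t,\bze)=\max\Bigl\{0,\ \max_{i\in[m]}\Bigl[\Bigl(2-\frac im\Bigr)t-\frac{\zeta_i}{\sqrt m}-\frac{2i}m\Bigr]\Bigr\},\\
\gamma(\bze)&=\max_{\bze'}\bigl\{g(\bze')-\tfrac12\|\bze'-\bze\|^2\bigr\},\\
Q(t,\bze)&=\min_{t',\bze'}\bigl\{\tfrac14G(t',\bze')^2+\tfrac12(t'-t)^2+\tfrac12\|\bze'-\bze\|^2\bigr\}.
\end{align*}
By the standard properties of Moreau envelopes, $\gamma$ is concave and $1$-Lipschitz, $Q$ is convex, and both have $1$-Lipschitz gradients. Also $g\le\gamma\le g+\frac1{2m}$ and $0\le Q\le G^2/4$. Call a number \emph{small} if its absolute value is less than $1/\sqrt m$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}[Dual blocks]\label{lem:block}
\begin{enumerate}[(i)]
\item If $k\in[m]$ and $\zeta_k,\dots,\zeta_m$ are small, then $\gamma(\bze)<9$, and $\partial_{\zeta_i}\gamma(\bze)=\partial_{\zeta_i}Q(t,\bze)=0$ for all $i>k$ and all $t$.
\item If all $\zeta_i$ are small, then $\gamma(\bze)>0$, and $Q(t,\bze)=0$ for $t\le0$.
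\item Always $\partial_tQ\ge0$. If $\gamma(\bze)<13$ and $t\ge0$, then $\partial_tQ(t,\bze)\ge(t-12)/7$.
\end{enumerate}
\end{lemma}

With $N$ dual blocks $\bze=(\bze_1,\dots,\bze_N)\in\R^{Nm}$, set
\begin{equation}\label{eq:fbar}
\bar f(\bxi,\bom,\bze)=h(\bxi)+\sum_{j=1}^N\Bigl[H(-\omega_j-1)-H\bigl(a_j(\bxi,\bom)-\gamma(\bze_j)\bigr)-Q(\omega_j-1,\bze_j)\Bigr].
\end{equation}

\begin{example}[Hard instance]\label{ex:hard}
Let $1\le E\le S$. Let $U\in\R^{n\times(N+1)}$, $V\in\R^{n\times N}$ and $Z\in\R^{n\times Nm}$ have orthonormal columns. The primal variable is $\x=(\x_1,\x_2,s)\in\R^n\times\R^n\times\R$, and $\x^0=\bz$. The feasible sets are $\cX=\cX_1\times\cX_2$ and $\cY\subset\R^n$, where
\[
\cX_1=\{\|\x_1\|\le10\sqrt{N+1}\},\quad
\cX_2=\{\|\x_2\|^2\le Es,\ s\le S\},\quad
\cY=\{\|\y\|\le m(13+2\sqrt{ES})\}.
\]
Writing $\bxi=U^\top\x_1$, $\bom=V^\top\x_2$ and $\bze=Z^\top\y$, the objective is
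\[
f(\x,\y)=\bar f(\bxi,\bom,\bze)+\frac E{2S}s^2 .
\]
\end{example}

\begin{lemma}[Regularity]\label{lem:reg}
Example~\ref{ex:hard} is concave in $\y$ and $\ell_0$-smooth for an absolute constant $\ell_0\ge1$. On $\cX$,
\begin{equation}\label{eq:Phi}
\Phi(\x)=h(\bxi)+\sum_{j=1}^NH(-\omega_j-1)+\frac E{2S}s^2 .
\end{equation}
In particular, $\Phi(\bz)-\inf\Phi\le N+1$.
\end{lemma}
\begin{proof}
Concavity holds because $H$ is convex and nondecreasing, $\gamma$ is concave, and $Q$ is convex.

The Hessian of $h$ is tridiagonal with bounded entries. The terms $H(-\omega_j-1)-Q(\omega_j-1,\bze_j)$ act on disjoint blocks, and $E/S\le1$. It remains to treat $\sum_jH(b_j)$, where $b_j=a_j-\gamma(\bze_j)$. Its gradient is $\sum_j\sigma(b_j)\nabla b_j$. The $a_j$ have disjoint supports and the blocks $\bze_j$ are disjoint. So the Jacobian of $(b_j)_j$ has norm at most $C_1+1$, and $\sum_j\vartheta_j\nabla b_j$ is $(C_1+1)$-Lipschitz for every fixed $\bm\vartheta\in[0,1]^N$. As $\sigma$ is Lipschitz, smoothness follows.

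The subtracted terms in \eqref{eq:fbar} are nonnegative. They all vanish at $\zeta_{ji}=\sqrt m\,(a_j+2|\omega_j|)$, where $g(\bze_j)\ge a_j$ and $G(\omega_j-1,\bze_j)=0$. At most one $a_j$ is nonzero, so $\|\bze\|\le m(13+2\|\bom\|)$ and $Z\bze\in\cY$. This proves \eqref{eq:Phi}. Finally, $\Phi(\bz)=h(\bz)\le0$ and $h\ge-(N+1)$.
\end{proof}

\subsection{Separating Game Stationarity from Optimization Stationarity}
Let $c_0=\min_{|t|\le4}\phi'(t)>0$. We first show that, for $\x_1\in\cX_1$,
\begin{equation}\label{eq:chain}
\min_k|\xi_k|<4\quad\Longrightarrow\quad\dist\bigl(\bz,U\nabla h(\bxi)+N_{\cX_1}(\x_1)\bigr)\ge c_0/2 .
\end{equation}
All partial derivatives of all links are nonpositive. At the first $k$ with $|\xi_k|<4$, we therefore have $\partial_kh\le\partial_kL_{k-1}\le-c_0$. This settles interior points. Since $\partial_ih=0$ when $|\xi_i|\ge5$, we also have $|\langle U\nabla h,\x_1\rangle|\le5\sqrt{N+1}\,\|\nabla h\|$. At a boundary point, the component of $U\nabla h$ orthogonal to $\x_1$ thus has norm at least $\frac{\sqrt3}2c_0$. This proves \eqref{eq:chain}.

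\begin{lemma}[A stalled chain drives the amplifier]\label{lem:force}
There is an absolute constant $\eps_0\in(0,\min\{1,c_0/4\}]$ with the following property. If $|\xi_{N+1}|<4$ and $\cR_{\x}(\x,\y)\le\eps_0$, then some $j\in[N]$ satisfies
\[
-\partial_{\omega_j}\bar f(\bxi,\bom,\bze)\ge2\eps_0\max\{1,\omega_j\}.
\]
\end{lemma}
\begin{proof}
Let $\vartheta_j=\sigma(a_j-\gamma(\bze_j))\in[0,1]$, so that $\nabla_{\bxi}\bar f=\nabla h-\sum_j\vartheta_j\nabla_{\bxi}a_j$. At most one term of the sum is nonzero. If $\cR_{\x}\le c_0/4$, then \eqref{eq:chain} gives $\vartheta_j\|\nabla_{\bxi}a_j\|\ge c_0/4$ for some $j$. In particular $\vartheta_j>0$, so $\gamma(\bze_j)<13$.

The function $a_j$ is nonnegative with a $C_1$-Lipschitz gradient on the whole space. Hence $\|\nabla a_j\|^2\le2C_1a_j\le26C_1\pi_j$, and so
\[
\vartheta_j\pi_j\ge\vartheta_j^2\pi_j\ge c_1:=c_0^2/(416C_1).
\]
Now
\[
-\partial_{\omega_j}\bar f=\sigma(-\omega_j-1)+\vartheta_j\pi_j\chi'(\omega_j)+\partial_tQ(\omega_j-1,\bze_j),
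\]
and all three terms are nonnegative. If $\omega_j\le-2$, the first equals $1$. If $-2\le\omega_j\le20$, the second is at least $c_2:=c_1\min_{[-2,20]}\chi'>0$. If $\omega_j\ge20$, the third is at least $(\omega_j-13)/7\ge\omega_j/20$ by Lemma~\ref{lem:block}(iii). Take $\eps_0=\min\{c_0/4,\ c_2/40,\ 1/40\}$.
\end{proof}

Given $\eta_0\ge\eps_0$ and $\rho_0\ge0$, we now choose
\begin{equation}\label{eq:ES}
E=32\eta_0/\eps_0,\qquad S=16(E+\rho_0)/\eps_0 .
\end{equation}
The diameter of $\cY$ is then $\cO\bigl(m\sqrt{\eta_0(\eta_0+\rho_0)}\bigr)$. In the next lemma, OS is defined with $\ell=\ell_0$.

\begin{lemma}[Separation]\label{lem:sep}
\begin{enumerate}[(i)]
\item If $|\xi_{N+1}|<4$ and $\cR_{\x}(\x,\y)\le\eps_0$ for some $\y\in\cY$, then $s\ge4(E+\rho_0)$.
\item Every $\eta_0$-OS point has $s\le2(E+\rho_0)$.
\item Every $\eps_0$-OS point has $|\xi_j|\ge3$ for all $j\in[N+1]$.
\end{enumerate}
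\end{lemma}
\begin{proof}
(i) We may assume $s<S$. Every normal vector to $\cX_2$ then has the form $\nu(2\x_2,-E)$ with $\nu\ge0$. Take $j$ from Lemma~\ref{lem:force}. The components of the residual along the $j$th column of $V$ and along $s$ give, for some $\nu\ge0$,
\[
|\partial_{\omega_j}\bar f+2\nu\omega_j|\le\eps_0,\qquad |Es/S-\nu E|\le\eps_0 .
\]
The first inequality yields $2\nu\omega_j\ge\eps_0\max\{1,\omega_j\}$. Hence $\omega_j>0$ and $\nu\ge\eps_0/2$. The second then yields $s/S\ge\eps_0/2-\eps_0/E\ge\eps_0/4$, which is the claim.

(ii) Let $(\x_1,\x_2,s)$ be the proximal point of an $\eta_0$-OS point, and suppose that $s\ge E$. The direction $(\bz,-\x_2,-s)$ is feasible and has norm at most $\sqrt{Es+s^2}\le2s$. The sum in \eqref{eq:Phi} is convex in $\bom$ and minimal at $\bom=\bz$. So the derivative of $\Phi$ in this direction is at most $-Es^2/S$. By \eqref{eq:near}, $Es^2/S\le2s\eta_0$, that is, $s\le2\eta_0S/E=E+\rho_0$. This bound also holds if $s<E$. The OS point is within $\eta_0\le E$ of its proximal point, and (ii) follows.

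(iii) By \eqref{eq:near}, \eqref{eq:Phi} and \eqref{eq:chain}, the proximal point has $|\xi_j|\ge4$ for all $j$. It is within distance $1$ of the OS point.
\end{proof}

\subsection{Query Complexity}
Arrange the coordinates of $\bar f$ in $M=N(m+1)+1$ consecutive \emph{levels}:
\[
\{\xi_1\},\ \{\omega_1,\zeta_{11}\},\ \{\zeta_{12}\},\dots,\{\zeta_{1m}\},\ \{\xi_2\},\ \{\omega_2,\zeta_{21}\},\ \dots,\ \{\zeta_{Nm}\},\ \{\xi_{N+1}\}.
\]

\begin{lemma}[Robust zero-chain]\label{lem:zero}
On the open set where all coordinates of levels at least $k$ are small, $\bar f$ does not depend on the coordinates of levels greater than $k$.
\end{lemma}
\begin{proof}
Suppose that $\xi_i$, $\omega_i$ and all entries of $\bze_i$ are small. Then $L_i=a_i=0$, and the $i$th bracket in \eqref{eq:fbar} vanishes by Lemma~\ref{lem:block}(ii). Also, no $\pi_j$ depends on a coordinate of $\bxi$ while that coordinate is small. These two facts settle the case where level $k$ is some $\{\xi_j\}$.

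Now let level $k$ contain $\zeta_{ji}$. By the same two facts, only $L_j$ and the $j$th bracket can depend on later levels. By Lemma~\ref{lem:block}(i), they do not depend on $\zeta_{ji'}$ for $i'>i$, and $\gamma(\bze_j)<9$. It remains to consider $\xi_{j+1}$. If $|\xi_j|\le3$, then $L_j=0$ and there is no dependence. If $|\xi_j|>3$, then $\pi_j=1$ and
\[
a_j-\gamma(\bze_j)=L_j+11+\chi(\omega_j)-\gamma(\bze_j)>1 .
\]
There $H$ has slope $1$, so $L_j$ cancels in $L_j-H(a_j-\gamma(\bze_j))$.
\end{proof}

The following argument with random rotations is standard \citep{CDHS,DG}.

\begin{lemma}\label{lem:hide}
Let $U,V,Z$ be independent and uniformly distributed, and let $n$ be large enough in terms of $N,m,E,S$. Suppose that a first-order method makes at most $T<M$ queries and outputs a feasible point. With probability at least $9/10$, all coordinates of this point of levels greater than $T$ are small.
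\end{lemma}
\begin{proof}
Fix the random seed. Pad the run to $T$ queries, and regard the output as query $T+1$. Let $f^{(t)}$ be $f$ with the coordinates of levels greater than $t$ set to zero. Consider the modified run in which query $t$ is answered by $f^{(t)}$.

In this run, query $t$ depends only on the columns of $U,V,Z$ of levels less than $t$. Given these columns, each remaining column is uniform on the unit sphere of a subspace of dimension at least $n-M$. Let $K$ bound the norms in $\cX\times\cY$; it does not depend on $n$. By Chebyshev's inequality, a given coordinate of level at least $t$ fails to be small at query $t$ with probability at most $mK^2/(n-M)$. There are at most $2M^2$ such events. For large $n$, with probability at least $9/10$ none of them occurs.

In that case, Lemma~\ref{lem:zero} shows that $f=f^{(t)}$ near query $t$ for every $t$. By induction, the true run coincides with the modified one.
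\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Scaling.} Given $0<\eps'\le\eta'$ and $\rho'\ge0$, put
\[
\lambda=\frac{\ell_0\eps'}{\ell\eps_0},\qquad\eta_0=\frac{\eps_0\eta'}{\eps'},\qquad\rho_0=\frac{\rho'}\lambda .
\]
Take Example~\ref{ex:hard} with \eqref{eq:ES}, and consider $(\ell\lambda^2/\ell_0)f(\x/\lambda,\y/\lambda)$ on $\lambda\cX\times\lambda\cY$. This function is $\ell$-smooth. The scaling multiplies distances by $\lambda$, and it multiplies the GS and OS measures by $\eps'/\eps_0$. So $(\eps_0,\eta_0,\rho_0)$ corresponds to $(\eps',\eta',\rho')$. The initial gap is $\cO(N\eps'^2/\ell)$, and the dual diameter is $\cO(m\sqrt{\eta'(\eta'+\ell\rho')}/\ell)$. Assumption~\ref{ass:2} therefore holds for some positive integers
\begin{equation}\label{eq:Nm}
N=\Theta\Bigl(\frac{\ell\Delta}{\eps'^2}\Bigr),\qquad m=\Theta\Bigl(\frac{\ell D}{\sqrt{\eta'(\eta'+\ell\rho')}}\Bigr),
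\end{equation}
provided that both ratios exceed a suitable absolute constant $C$.

Let a method make at most $N(m+1)/2$ queries and output a primal point $\x$. By Lemma~\ref{lem:hide}, with probability at least $9/10$, the unscaled point has $|\xi_j|<1$ for all $j\ge N/2+1$. These indices number at least $N/2$ and include $N+1$. On this event, Lemma~\ref{lem:sep} has two consequences.
\begin{enumerate}[(a)]
\item If $\cR_{\x}(\x,\y)\le\eps'$ for some $\y$, then $\x$ is farther than $\rho'$ from every $\eta'$-OS point.
\item The point $\x$ is at distance at least $\lambda\sqrt N=\Omega(\sqrt{\Delta/\ell})$ from every $\eps'$-OS point.
\end{enumerate}
By averaging, some fixed choice of $U,V,Z$ makes (a) and (b) hold with probability at least $9/10$. We apply this to each term of \eqref{eq:main}. Note that \eqref{eq:regime} implies $\eps^2\le c^2\ell\Delta$.

\emph{First term.} Take $(\eps',\eta',\rho')=(\eps,4\sqrt{\ell D\eps},0)$. For small $c$, both ratios in \eqref{eq:Nm} exceed $C$. By (a) and Lemma~\ref{lem:convert}, the output pair is not $\eps$-GS. So $\Omega(Nm)=\Omega(\ell^{3/2}D^{1/2}\Delta\eps^{-5/2})$ queries are needed.

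\emph{Second term.} Take $(\eps',\eta',\rho')=(\eta,\eta,0)$; again both ratios exceed $C$. Applying (b) to the output $\bu$ shows that it is not $\eta$-OS. If $\rho\le c\sqrt{\Delta/\ell}$, applying (b) to the output $\x$ shows that no $\eta$-OS point lies within distance $\rho$ of it. In both versions of the task, $\Omega(\ell^2D\Delta/\eta^3)$ queries are needed.

\emph{Third term.} If $\eta<\eps$, this term is at most the second. If $\ell D\le C\sqrt{\eta(\eta+\ell\rho)}$, it is at most $C$ times the first. Otherwise take $(\eps',\eta',\rho')=(\eps,\eta,\rho)$. By (a), the output pair is not part of any $(\eps,\eta,\rho)$-stationary triple. So the number of queries needed is
\[
\Omega(Nm)=\Omega\Bigl(\frac{\ell^2D\Delta}{\eps^2\sqrt{\eta(\eta+\ell\rho)}}\Bigr).
\]
The largest of the three terms is at least $\mathsf T(\eps,\eta,\rho)/3$, which completes the proof.
\end{proof}

\section{Closing Remarks}\label{sec:close}
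The GS rate $\eps^{-5/2}$ is obtained by accepting a bias of order $\eps D$ in the value function. Our lower bound shows that every first-order method with this rate suffers a corresponding loss in optimization stationarity. Our algorithm shows that the loss can be kept local: the output lies within $\cO(\eps D/\eta)$ of an $\eta$-OS point for every $\eta$ that the query budget permits. The lower bound uses high dimensions and a constrained primal domain, and the algorithm needs $\ell$, $D$ and $\Delta$ as inputs. We leave open the joint complexity with an unconstrained primal variable, with unknown parameters, and with stochastic gradients.

\appendix
\section{Useful Lemmas}\label{app}
\subsection{Proof of Lemma~\ref{lem:convert}}
Let $\bu=\prox_{\Phi/2\ell}(\x)$ and $a=\|\bu-\x\|$. Strong convexity of the proximal objective gives $\frac32\ell a^2\le\Phi(\x)-\Phi(\bu)$. Concavity in $\y$ gives $\Phi(\x)\le f(\x,\y)+D\eps$. Smoothness in $\x$ gives $\Phi(\bu)\ge f(\bu,\y)\ge f(\x,\y)-\eps a-\frac\ell2a^2$. Hence $\ell a^2\le D\eps+\eps a$, and so $\ell^2a^2\le2\ell D\eps+\eps^2\le3\ell D\eps$. Thus $2\ell a\le4\sqrt{\ell D\eps}$.\qed

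\subsection{Proof of Lemma~\ref{lem:init}}
Let $(\x,\y)=\mathsf P_\mu(\x^0,\bz,\x^0)$. The point $\y$ is a projected gradient step from $\bz$ on the $2\ell$-smooth concave function $F(\x,\cdot)$. Therefore
\[
F(\x,\y)\ge F(\x,\y^\star)-\ell\|\y^\star\|^2\ge p+2\ell\|\x-\x^\star\|^2-\ell D^2 .
\]
Apply Lemma~\ref{lem:primal} together with $\frac12\|\x-\x^0\|^2\le\|\x-\x^\star\|^2+\|\x^\star-\x^0\|^2$. This gives
\[
p-q(\x,\y)\le\ell\|\x^\star-\x^0\|^2+\tfrac32\ell D^2 .
\]
By \eqref{eq:bias}, $\frac{5\ell}2\|\x^\star-\x^0\|^2\le\Delta+\mu D^2/2$. Since $\mu\le\ell$, we obtain $\cE\le\Delta+3\ell D^2$ after line~1. By Lemma~\ref{lem:contract}, line~2 reduces this to at most $\Delta$.\qed

\subsection{Proof of Lemma~\ref{lem:block}}
\emph{The gate.} Let $\bze'$ attain the maximum defining $\gamma(\bze)$. Then $\nabla\gamma(\bze)=\bze'-\bze=\bm\lambda/\sqrt m$, where $\bm\lambda$ is a probability vector supported on the pieces of $g$ that are active at $\bze'$. Suppose that $\zeta_k,\dots,\zeta_m$ are small. At $\bze'$, piece $k$ is less than $1+(4k+2)/m$, while each piece $i>k$ exceeds $1+(4k+3)/m$. So $\lambda_i=0$ for $i>k$. Using piece $m$ at $\bze$, we get $\gamma(\bze)\le5+\frac1m+\frac1{2m}<9$. If all entries are small, then $\gamma(\bze)\ge g(\bze)>0$.

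\emph{The amplifier.} Let $(t',\bze')$ attain the minimum defining $Q(t,\bze)$, and put $G'=G(t',\bze')$. If $G'=0$, then $(t',\bze')=(t,\bze)$ and $\nabla Q(t,\bze)=\bz$. Otherwise there is a probability vector $\bm\lambda$, supported on the active pieces of $G$, such that
\begin{equation}\label{eq:Qopt}
\partial_tQ=t-t'=\frac{G'}2\sum_i\lambda_i\Bigl(2-\frac im\Bigr)\in\Bigl[\frac{G'}2,G'\Bigr],\qquad
-\nabla_{\bze}Q=\bze'-\bze=\frac{G'}{2\sqrt m}\bm\lambda .
\end{equation}
When $G'=0$, these formulas hold with any probability vector. In particular, $\partial_tQ\ge0$.

Suppose that $\zeta_k,\dots,\zeta_m$ are small, that $G'>0$, and that a piece $i>k$ is active. Since $\zeta_i'>-1/\sqrt m$, we have $G'<(2-i/m)t'$, so $t'>G'/2$. Piece $k$ then exceeds piece $i$ by
\[
\frac{(i-k)(t'+2)}m-\frac{\zeta_k'-\zeta_i'}{\sqrt m}>\frac{t'+2}m-\frac{2+G'/2}m>0,
\]
which is a contradiction. This completes (i). If all entries are small and $t\le0$, then $G(t,\bze)=0$, so $Q(t,\bze)=0$. This completes (ii).

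Finally, let $\gamma(\bze)<13$ and $t\ge0$. Since $g\le\gamma$, some $i$ satisfies $\zeta_i/\sqrt m+4i/m<12$. Evaluating piece $i$ of $G$ at $(t',\bze')$ and using \eqref{eq:Qopt} gives
\[
G'\ge\Bigl(2-\frac im\Bigr)t'-\frac{\zeta_i'}{\sqrt m}-\frac{2i}m\ge t-2G'-12-\frac{G'}2 .
\]
Hence $\partial_tQ\ge G'/2\ge(t-12)/7$, which proves (iii).\qed

\end{document}
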